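# On the Regularizing Effect of Quantization on Dynamic Mode Decomposition in Arbitrary Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic Mode Decomposition (DMD) with dither-quantized data is known to approach a ridge fit of the unquantized data when the number $T$ of snapshots grows and the number $N$ of observables stays fixed. We prove a non-asymptotic equivalence in which $N$ may be smaller than, close to, or larger than $T$. The ridge penalty now solves a scalar equation, and a second penalty on the trace of the operator appears. Under a mild condition on the effective rank, and with no bound on the norm or conditioning of the data, suitably normalized matrix elements have error of order $|N-T|^{-1/2}$. This order is optimal. We also give an exact identity for every $N$ and $T$.

## I. Introduction

The Koopman operator represents nonlinear dynamics linearly, and DMD and its extension EDMD estimate it from snapshots by least squares [4], [5]. When snapshots are stored or transmitted with few bits, the fit sees only quantized values. One then needs to know which operator is being estimated.

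Maity, Goswami and Narayanan [1] answered this question for dither quantization with resolution $\epsilon$. For a fixed dictionary and $T\to\infty$, quantization adds the ridge penalty $\frac{\epsilon^2}{12}\|A\|_F^2$ to the averaged loss. Later work treats quantized states and control inputs [2], [3], again with a fixed dictionary. A similar bias caused by sensor noise appears in [6]. In practice, however, DMD often uses about as many observables as snapshots, or more. The cylinder experiment in [1] has $N=2647$ and $T\approx3000$. The law of large numbers does not describe this situation.

The closest results in high dimension concern random matrices. Stochastic rounding raises the least singular value of a tall matrix [7]. Resolvents of signal-plus-noise matrices have deterministic equivalents [8], [9], and our equation for the penalty is their fixed-point equation at spectral parameter zero. The matrix-element bounds of [9] require a signal of bounded norm and degenerate at that parameter. They also do not cover a feature specific to DMD: each error occurs once in the regressors and once in the responses.

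This paper makes three contributions. (1) Theorem 1 identifies the regularized problem that quantized DMD approximately solves, for both $N<T$ and $N>T$, with error of order $|N-T|^{-1/2}$ and no logarithmic loss. It contains the main theorem of [1]. (2) Proposition 1 shows that no deterministic approximation has a better order. (3) Theorem 2 gives an exact formula for a weighted mean of the quantized estimate at every sample size. To our knowledge, these results are new.

Section II gives background and Section III states the problem. Section IV presents the results, Section V gives examples, and Sections VI and VII discuss and conclude. The longer proofs are in the Appendix.

*Notations:* We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, $\|\cdot\|_{L^p}$ for the $L^p$ norm of a random variable, and $\dagger$ for the Moore–Penrose inverse. Positive constants $C,c$ may change from line to line.

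## II. Background

### A. Koopman Operator and Dynamic Mode Decomposition

For a system $x_{t+1}=f(x_t)$, the Koopman operator sends an observable $g$ to $g\circ f$. Fix a trajectory and a real dictionary $\varphi=[\varphi^1,\dots,\varphi^N]^\top$, and set

$$\Phi=[\varphi(x_0)\ \cdots\ \varphi(x_{T-1})],\qquad \Phi'=[\varphi(x_1)\ \cdots\ \varphi(x_T)].$$

The (E)DMD estimate $\Phi'\Phi^\dagger$ is the minimum-norm minimizer of $\|\Phi'-A\Phi\|_F^2$.

### B. Dither Quantization

Let $\mathcal Q$ be a uniform mid-point quantizer of resolution $\epsilon$. Subtractive dithering replaces $y$ by $\mathcal Q(y+w)-w$, where $w$ is uniform on $[-\epsilon/2,\epsilon/2]$. If saturation cannot occur, the error is uniform on the same interval for every $y$ [16]. Its variance is

$$\sigma^2=\epsilon^2/12 .$$

## III. Problem Statement

As in [1], each value $\varphi^i(x_t)$ is quantized with its own independent dither. We observe $\varphi(x_t)+e_t$ for $0\le t\le T$, form the corresponding matrices $\tilde\Phi,\tilde\Phi'$, and compute

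$$\tilde{\mathcal K}=\tilde\Phi'\tilde\Phi^\dagger .$$

For fixed $N$ and $T\to\infty$, Theorem 1 of [1] identifies $\tilde{\mathcal K}$ with

$$\mathcal K_0=\Phi'\Phi^\top(\Phi\Phi^\top+\sigma^2TI)^{-1}.$$

We seek the matrix that replaces $\mathcal K_0$ for general $N$ and $T$, and the accuracy of the replacement. Throughout,

$$M=\max(N,T),\qquad n=\min(N,T),\qquad d=|N-T|.$$

## IV. DMD with Quantized Data

**Assumption 1.** All values $\varphi^i(x_t)$ lie in the range of the quantizer, at distance at least $\epsilon/2$ from its endpoints.

The errors $e_t^i$ are then independent and uniform. For $\mu>0$, define

$$R_\mu=(\Phi\Phi^\top+\mu I)^{-1},\qquad \Gamma=\sum_{t=0}^{T-2}\varphi(x_{t+1})\varphi(x_t)^\top,$$

$$\operatorname{df}(\mu)=\operatorname{tr}(\Phi\Phi^\top R_\mu),\qquad \theta(\mu)=\operatorname{tr}(\Gamma R_\mu).$$

Thus $\operatorname{df}$ counts the degrees of freedom of the ridge fit, and $\theta$ is its lag-one analogue. Let

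$$\begin{aligned}\mathcal K(\mu)&=\arg\min_A\ \|\Phi'-A\Phi\|_F^2+\mu\|A\|_F^2+2\sigma^2\theta(\mu)\operatorname{tr}A\\&=\big(\Phi'\Phi^\top-\sigma^2\theta(\mu)I\big)R_\mu .\end{aligned}\tag{1}$$

For $N\ne T$, let $\mu_*$ solve

$$\mu_*=\sigma^2\big(M-\operatorname{df}(\mu_*)\big).\tag{2}$$

If $s_1,\dots,s_M$ are the singular values of $\Phi$ padded with $d$ zeros, (2) reads $\sigma^2\sum_i(s_i^2+\mu_*)^{-1}=1$. Hence it has exactly one positive solution.

**Assumption 2.** $\operatorname{df}(\mu_*)\le(1-\delta)M$ for some $\delta\in(0,1]$. Equivalently, $\mu_*\ge\delta\sigma^2M$.

Since $\operatorname{df}\le\operatorname{rank}\Phi\le n$, this holds for *all* data if $d\ge\delta M$. It holds for every $d\ge1$ if $\operatorname{rank}\Phi\le(1-\delta)M$, or if at most $(1-2\delta)M$ singular values exceed $\sigma\sqrt{\delta M}$.

We measure errors with the weights

$$\alpha(u)=|u|+\big|(\Phi^\top\Phi+\sigma^2MI)^{-1/2}\Phi'^\top u\big|,\qquad \beta(v)=\Big|\Big(I+\frac{\Phi\Phi^\top}{\sigma^2M}\Big)^{-1/2}v\Big|.$$

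We have $\beta(v)\le|v|$ and, for every matrix $A$,

$$\alpha(u)\le|u|+|A^\top u|+\frac{|(\Phi'-A\Phi)^\top u|}{\sigma\sqrt M}.\tag{3}$$

So $\alpha$ stays bounded for arbitrarily large data whenever a bounded linear model fits them to within the quantization noise.

**Theorem 1.** *Let $N\neq T$ and let Assumptions 1 and 2 hold. There are $C,c>0$, depending only on $\delta$, such that for all deterministic $u,v\in\mathbb R^N$ and $0\le\lambda\le\sqrt d$,*

$$\mathbb P\left(\big|u^\top\big(\tilde{\mathcal K}-\mathcal K(\mu_*)\big)v\big|>\lambda\,\frac{\alpha(u)\beta(v)}{\sqrt{|N-T|}}\right)\le Ce^{-c\lambda^{1/3}}.\tag{4}$$

*The same bound holds for $\mathbb P(|\hat\mu/\mu_*-1|>\lambda/\sqrt d)$, where $\hat\mu=\sigma^2d\,(1+\sigma^2\|\tilde\Phi^\dagger\|_F^2)$.*

*Proof:* See Appendix B. ∎

The gap $d$ may grow arbitrarily slowly relative to $M$. No ergodicity, excitation or invariance of the dictionary is needed.

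**Corollary 1.** *If also $N<T$, then (4) holds with $\mathcal K_0$ in place of $\mathcal K(\mu_*)$ and with the threshold*

$$\Big(\frac{\lambda}{\sqrt{T-N}}+\frac{2\operatorname{df}(\mu_*)}{\delta T}\Big)\alpha(u)\beta(v).$$

*For a fixed dictionary and quantizer, $\|\tilde{\mathcal K}-\mathcal K_0\|=O(T^{-1/2}\log^3T)$ almost surely.*

*Proof:* Put $\mu_0=\sigma^2T$. We have $R_{\mu_*}-R_{\mu_0}=\sigma^2\operatorname{df}(\mu_*)R_{\mu_*}R_{\mu_0}$ and $|\theta|\le\operatorname{df}$. The first claim follows from

$$|u^\top\Phi'\Phi^\top R_{\mu_*}R_{\mu_0}v|\le\frac{\alpha(u)\beta(v)}{2\sqrt{\mu_*\mu_0}},\qquad |R_{\mu_*}v|\le\frac{\beta(v)}{\delta\mu_0}.$$

For fixed $N$, Assumption 2 holds with $\delta=1/2$ once $T\ge2N$, and (3) with $A=0$ bounds $\alpha$. Take $\lambda=C\log^3T$ and apply the Borel–Cantelli lemma to each entry. ∎

**Proposition 1.** *Let $N\le2T$ and $\Phi=\Phi'=0$, and let Assumption 1 hold. There are unit vectors $u,v$ and an absolute constant $c>0$ such that every deterministic matrix $A$ satisfies*

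$$\mathbb P\big(|u^\top(\tilde{\mathcal K}-A)v|\ge c/\sqrt{d+1}\big)\ge c .$$

*Proof:* See Appendix C. ∎

*Remark 1.* These data have $\operatorname{df}=0$ and $\alpha(u)=\beta(v)=1$. Hence, for $N\le2T$, the rate in (4) is optimal, and a deterministic equivalent valid over the class of Theorem 1 exists if and only if $|N-T|\to\infty$.

### A. Finite Data Regime

The family (1) also governs small samples, including $N=T$. Let $W$ be the product of the $n$ squared singular values of $\tilde\Phi$. Let $\pi$ be the probability measure on $(0,\infty)$ with density proportional to

$$\mu^M\det(I+\Phi\Phi^\top/\mu)\,e^{-\mu/\sigma^2}.$$

**Theorem 2.** *Under Assumption 1 alone, for all $N,T\ge1$,*

$$\frac{\mathbb E[W\tilde{\mathcal K}]}{\mathbb E W}=\int\Big(\mathcal K(\mu)+\sigma^2R_\mu(2\Gamma-\Gamma^\top)R_\mu\Big)\,\pi(d\mu).$$

*Proof:* See Appendix D. ∎

*Remark 2.* The logarithmic derivative of the density is $\sum_i(s_i^2+\mu)^{-1}-\sigma^{-2}$, so its mode is $\mu_*$ when $N\ne T$. Determinantal weights were used to obtain exact ridge formulas for random designs in [14].

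## V. Examples

Two closed-form examples show that both changes to $\mathcal K_0$ are needed when $N$ grows.

### A. A fixed point with many observables

Let $N=2T$ and $\varphi(x_t)=\sigma u$ with $|u|=1$. Then $|\theta|\le\operatorname{df}\le1$ and $\alpha(u)\le2$. Theorem 1 gives $u^\top\tilde{\mathcal K}u\to1/3$ in probability, whereas $u^\top\mathcal K_0u=1/2$.

### B. A periodic orbit with indicator observables

Take an orbit of even period $T$ and $N=T/2+1$. The first $T/2$ observables are the indicators of the pairs $\{x_{2j},x_{2j+1}\}$, and the last vanishes on the orbit. Every ordinary ridge fit of these data has $(N,N)$ entry zero.

Let $T\to\infty$ with $\epsilon\sqrt T\to0$. Then $\operatorname{df}(\mu_*)\sim T/2$, $\theta(\mu_*)\sim T/4$ and $\mu_*\sim\sigma^2T/2$. Theorem 1 gives $\tilde{\mathcal K}_{NN}\to-1/2$ in probability, although the resolution tends to zero. Here the trace penalty reproduces Nickell's bias for autoregressions with fixed effects [17].

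## VI. Discussions

### A. Reading the Penalty from Quantized Data

Equation (2) involves the unquantized snapshots, but $\hat\mu$ does not. A receiver that knows only $\tilde\Phi$ and $\epsilon$ can therefore determine the ridge penalty to relative accuracy of order $d^{-1/2}$.

### B. Scope

Theorem 1 controls matrix elements in fixed directions. It makes no claim about operator norms or eigenvalues when $N$ is comparable to $T$. Assumption 2 leaves out nearly square data in which almost all singular values lie well above the quantization noise. For such data we have proved only Theorem 2.

## VII. Conclusions

Dither quantization makes DMD behave like the regularized problem (1) with penalty (2). Under Assumption 2, the accuracy is set by the gap between the numbers of observables and snapshots, at the optimal order $|N-T|^{-1/2}$. The known penalty $\epsilon^2/12$ is recovered when $T-N\to\infty$ and the fit has $o(T)$ degrees of freedom.

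## Appendix

### A. Technical lemmas

Lemma 2 adapts the distance method of [12]; bounds uniform in a deterministic shift appear in [13]. Lemma 3 follows the moment approach of [10]. The descent through scales in Lemma 4 uses an idea of [11].

Call a random variable *standard* if it is uniform on $[-\sqrt3,\sqrt3]$. We use two known facts.

- **(F1)** Every section of a unit cube of codimension $\ell$ has volume at most $2^{\ell/2}$ [18]. Hence any $\ell$-dimensional orthogonal projection of a vector of independent standard variables has density at most $1$.
- **(F2)** Suppose $Y$ has at most $\ell$ rows and columns, and $\mathbb Ee^{s\,a^\top Ya'}\le e^{s^2/2}$ for all real $s$ and unit $a,a'$. Then $\mathbb P(\|Y\|>L\sqrt\ell)\le e^{-cL^2\ell}$ for $L\ge C$, by the net argument of [19, §4.4]. Linear combinations of independent standard variables with a unit coefficient vector satisfy this exponential bound.

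**Lemma 1.** *If $e$ is standard and $g\in C^3$, then*

$$\mathbb E[e\,g(e)]=\mathbb Eg'(e)-\tfrac1{24}\mathbb E[(3-e^2)^2g'''(e)].$$

*Proof:* Integration by parts gives $\mathbb E[eg]=\mathbb E[\frac{3-e^2}2g']$. The function $\varpi=(3-e^2)^2/24$ satisfies $\frac{3-e^2}2=1-\varpi''$, and $\varpi,\varpi'$ vanish at the endpoints. Integrate by parts twice more. ∎

In Lemmas 2–4, $X=X_0+E$ is $n\times M$, with $X_0$ deterministic and $d=M-n\ge1$. The entries of $\sqrt M E$ are independent and standard. Put $\eta_0=d/M$.

**Lemma 2.** *For $1\le q\le d/32$, the $L^q$ norm of $\eta_0^2\|X^\dagger\|^2$ is at most an absolute constant.*

*Proof:* Let $Q=(MXX^\top)^{-1}$. Split the rows into $\lceil n/d\rceil\le M/d$ sets $J$ of size at most $d$. Since $Q\succeq0$, we have $\|Q\|\le\sum_J\|Q_{JJ}\|$. It suffices to bound each $\|Q_{JJ}\|$ by $C/d$ in $L^q$.

Let $k=|J|$ and $\ell=d+k\ge2k$. Condition on the other rows, and let the $\ell$ columns of $V$ be an orthonormal basis of their orthogonal complement. The Schur complement formula gives $Q_{JJ}=(Y^\top Y)^{-1}$, where $Y=\sqrt M\,V^\top X_J^\top$. Write $Y=Y_0+Y_1$ for its deterministic and noise parts.

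Fix $t\in(0,1)$ and $L\ge C$. Suppose that $\|Y_1\|\le L\sqrt\ell$ and $|Yz|\le t\sqrt\ell$ for some unit $z$. Then $z$ lies in the unit ball of the norm $\max\{|z|,|Y_0z|/(2L\sqrt\ell)\}$. In this norm, the Euclidean unit vectors of that ball have a $t$-net of size at most $(3/t)^k$. A nearest net point $z'$ satisfies $|Yz'|\le4Lt\sqrt\ell$.

By (F1), this last event has probability at most $(20Lt)^\ell$ for each fixed $z'$. Together with (F2),

$$\mathbb P\big(s_{\min}(Y)\le t\sqrt\ell\big)\le(35L\sqrt t)^\ell+e^{-cL^2\ell}.$$

For $L=t^{-1/4}$ and $t$ below an absolute constant, the right side is at most $t^{\ell/8}$. Thus $\mathbb P(\ell\|Q_{JJ}\|\ge x)\le x^{-d/16}$ for $x\ge C$. Integrating proves the claim. ∎

For $\eta\in\{0\}\cup[\eta_0,1]$, put $\rho=\eta+\eta_0\le2$ and $\psi=(M\rho)^{-1/2}\le1$. Define

$$G=\begin{bmatrix}\eta I&X\\X^\top&-\rho I\end{bmatrix}^{-1},\quad \mathcal E=\begin{bmatrix}0&E\\E^\top&0\end{bmatrix},\quad \mathcal S(V)=\frac1M\begin{bmatrix}(\operatorname{tr}V_{22})I&0\\0&(\operatorname{tr}V_{11})I\end{bmatrix}.$$

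Write $v=v^{(1)}+v^{(2)}$ for the decomposition of a vector into its two blocks. Set

$$\Pi_1=\begin{bmatrix}I&X_0\\X_0^\top&-I\end{bmatrix}^{-1},\qquad\text{so that}\qquad \Pi_1^{-2}=\operatorname{diag}(I+X_0X_0^\top,\ I+X_0^\top X_0).$$

Call a deterministic vector $v$ *admissible* if $|\Pi_1v|\le1$. Vectors of length at most one are admissible, as are the two blocks of an admissible vector. Below, $u,v$ are admissible and $w$ is deterministic with $|w|\le1$.

**Lemma 3.** *There is an absolute constant $c_0\ge1$ with the following property. Let $p\ge2$, and suppose that all the variables*

$$\rho\|G\|,\qquad\sqrt\rho\,|Gv|,\qquad|w^\top Gv|\tag{5}$$

*have $L^{c_0p}$ norm at most $K$. Then every deterministic $B$ with $\|B\|\le1$ satisfies*

$$\big\|w^\top(\mathcal EB+\mathcal S(BG))Gv\big\|_{L^p}\le K_1p^3\psi,\tag{6}$$

*where $K_1$ depends only on $K$.*

*Proof:* By enlarging $c_0$, we may assume that $p\ge8$ is an even integer. Call a variable *tame* if it is bounded by a polynomial in variables (5) whose degree and sum of absolute coefficients are bounded by absolute constants. Write $\lesssim$ for an inequality up to a tame factor. For $c_0$ large, every tame factor below has $L^{2p}$ norm bounded in terms of $K$.

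Fix $w,B$ and put

$$\chi=B^\top\mathcal Ew+\mathcal S(BG)w,\qquad r=G\chi,\qquad\zeta=\sup_v\|r^\top v\|_{L^p}<\infty.$$

Our goal is to bound $\zeta$. Coordinate vectors are admissible, so $|r|$ has $L^p$ norm at most $\sqrt{2M}\zeta$. Fix $v$, and set $Z=r^\top v$ and $z=BGv$.

Index the entries of $E$ by $k=(i,j)$, with $i$ in the first block and $j$ in the second. Let $\Delta_k$ have ones at $(i,j)$ and $(j,i)$ and zeros elsewhere. Let $\partial_k$ differentiate in $E_k$. Then

$$\partial_k^aG=(-1)^aa!\,(G\Delta_k)^aG.$$

With $F_k=w^\top\Delta_kz=w_iz_j+w_jz_i$, we have $w^\top\mathcal Ez=\sum_kE_kF_k$ and $\sum_kF_k^2\le2|z|^2\lesssim1/\rho$. Lemma 1 gives

$$\mathbb EZ^p\le\mathbb E|Z^{p-1}U_1|+p\,\mathbb E|Z^{p-2}U_2|+\frac1{M^2}\sum_k\mathbb E\big|\partial_k^3(F_kZ^{p-1})\big|,\tag{7}$$

where

$$U_1=w^\top\mathcal S(BG)Gv+\frac1M\sum_k\partial_kF_k,\qquad U_2=\frac1M\sum_kF_k\partial_kZ .$$

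This is also valid at $\eta=0$. Indeed, $X$ almost surely keeps full row rank after any one column is deleted, so $G$ is smooth on almost every coordinate line.

*First term.* The sum $\sum_k\Delta_kV\Delta_k$ equals $M\mathcal S(V)$ plus the off-diagonal blocks of $V^\top$. Taking $V=BG$ gives

$$|U_1|\le M^{-1}\big(|Gw^{(1)}|+|Gw^{(2)}|\big)|Gv|\lesssim\psi^2.$$

*Second term.* The derivative of $Z$ when $\mathcal E$ moves in a direction $V$ is

$$w^\top Vz-r^\top VGv-w^\top\mathcal S(BGVG)Gv.\tag{8}$$

For $MU_2$ the direction is $V=\sum_kF_k\Delta_k$, which is $w^{(1)}z^{(2)\top}+w^{(2)}z^{(1)\top}$ plus its transpose. Therefore

$$M|U_2|\lesssim\frac1\rho+\frac{|r^\top w^{(1)}|+|r^\top w^{(2)}|}{\rho}+\frac{|r|}{\sqrt\rho}+\frac1{M\rho^2},$$

and $\|U_2\|_{L^{p/2}}\le K_1\psi(\zeta+\psi)$.

*Third term.* Set

$$\omega_k=|w_i|+|w_j|,\quad\gamma_k=|(Gv)_i|+|(Gv)_j|+|z_i|+|z_j|,\quad\kappa_k=|r_i|+|r_j|+\psi.$$

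Then $\sum\omega_k^2\le2M$, $\sum\gamma_k^2\lesssim M/\rho$ and $\|\kappa_k\|_{L^p}\le2(\zeta+\psi)$. The variable $\gamma_k$ and the entries of $G$ and $BG$ are tame. Columns of $G$ have length $\lesssim\rho^{-1/2}$, so $\|\mathcal S(B\partial_k^aG)\|\lesssim\psi^2$ for $1\le a\le3$. Formula (8) and the Leibniz rule for $Z=\chi^\top Gv$ now give

$$|\partial_k^aF_k|\lesssim\omega_k\gamma_k\ \ (0\le a\le3),\qquad|\partial_kZ-F_k|\lesssim\kappa_k,\qquad|\partial_k^aZ|\lesssim\kappa_k/\psi\ \ (1\le a\le3).$$

Next, $|\partial_k^3(F_kZ^{p-1})|\le Cp^3\sum_{l=0}^3|Z|^{p-1-l}T_{k,l}$. Omitting the index $k$,

$$T_0=|\partial^3F|,\qquad T_1=\sum_{a=1}^3|\partial^{3-a}F||\partial^aZ|,$$

$$T_2=|\partial F||\partial Z|^2+|F||\partial Z||\partial^2Z|,\qquad T_3=|F||\partial Z|^3.$$

Use the derivative bounds, together with $F_k^2\lesssim\omega_k|F_k|$ and $\kappa_k\ge\psi$. With tame $\xi_k$, we obtain

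$$T_{k,l}\le\xi_k\kappa_k^l\omega_k\Lambda_k+C\mathbf 1_{l=3}F_k^4,\qquad\Lambda_k=\gamma_k/\psi+|F_k|/\psi^2.$$

Here $\sum\Lambda_k^2\lesssim M^2$ and $M^{-2}\sum F_k^4\lesssim\psi^4$. By Cauchy–Schwarz,

$$\sum_k\xi_k\kappa_k^l\omega_k\Lambda_k\le\Big(\sum_k\Lambda_k^2\Big)^{1/2}\Big(\sum_k\omega_k^2\xi_k^2\kappa_k^{2l}\Big)^{1/2}.$$

The first factor has $L^{2p}$ norm at most $K_1M$. Since $p/(l+\frac12)\ge2$, Minkowski's inequality bounds the second in $L^{p/(l+1/2)}$ by $K_1\sqrt M(\zeta+\psi)^l$. Also $M^{-1/2}\le\sqrt2\psi$.

Applying Hölder's inequality in (7) and taking the supremum over $v$ gives

$$\zeta^p\le K_1p^3\psi\sum_{l=0}^3\zeta^{p-1-l}(\zeta+\psi)^l .$$

Hence either $\zeta\le\psi$ or $\zeta\le15K_1p^3\psi$. ∎

Let $h(x)=M^{-1}\operatorname{tr}(X_0^\top X_0+xI)^{-1}$, and let $\nu\in(0,1]$ solve $h(\nu)=1$. For $x>0$, define

$$a(x)=\frac{\eta_0+\eta x}{\rho},\qquad\Pi(x)=\begin{bmatrix}a(x)I&X_0\\X_0^\top&-xI\end{bmatrix}^{-1},\qquad\langle x\rangle=\max(x,1/x).$$

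Note that $\Pi(1)=\Pi_1$ and that $a(x)$ lies between $1$ and $x$. Finally, put $b=\rho+M^{-1}\operatorname{tr}G_{11}$.

**Lemma 4.** *Let $\nu\ge\delta$ and $\eta=0$. For $2\le p\le cd^{1/6}$, the quantities*

$$\|u^\top(G-\Pi(\nu))v\|_{L^p},\qquad\|b-\nu\|_{L^p},$$

*and the left side of (6) are at most $Cp^3/\sqrt d$. The constants depend only on $\delta$.*

*Proof:* We work with general $\eta$ until the last step.

*Step 1: deterministic relations.* Every vector $y$ satisfies

$$y^\top\operatorname{diag}(I,-I)\,G^{-1}y=\eta|y^{(1)}|^2+\rho|y^{(2)}|^2.$$

For $\eta>0$ this gives $\|G\|\le1/\eta$. The diagonal blocks of $\Pi_1$ equal those of $\Pi_1^2$ up to sign, so it also gives

$$\eta|Gv^{(l)}|^2\le|v^{(l)\top}Gv^{(l)}|\le1+|v^{(l)\top}(G-\Pi_1)v^{(l)}|,\qquad l=1,2.\tag{9}$$

In the same way, $\|\Pi(x)\|\le1/\min(1,x)$. With $D=\operatorname{diag}(\frac\eta\rho I,-I)$, we have $\Pi(x)-\Pi(x')=(x'-x)\Pi(x)D\Pi(x')$. Consequently,

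$$|\Pi(x)u|\le\langle x\rangle,\quad|\partial_x\Pi(x)u|\le\langle x\rangle^2,\quad|u^\top(\Pi(x)-\Pi(x'))v|\le|x-x'|\langle x\rangle\langle x'\rangle.\tag{10}$$

The resolvent identity and Chebyshev's sum inequality give

$$|h(x)-1|\ge|x-\nu|\,h(x).\tag{11}$$

Let $g_1=M^{-1}\operatorname{tr}G_{11}$ and $g_2=-M^{-1}\operatorname{tr}G_{22}$. The matrices $XX^\top$ and $X^\top X$ share their nonzero eigenvalues, so $\rho g_2-\eta g_1=\eta_0$. Thus $a(b)=\eta+g_2$, which means that $\Pi(b)^{-1}=G^{-1}-\mathcal E-\mathcal S(G)$. Therefore

$$G-\Pi(b)=-\Pi(b)\mathcal D,\qquad\mathcal D=(\mathcal E+\mathcal S(G))G.\tag{12}$$

Write $a=a(b)$ and $\tau=M^{-1}\sum_{l=1}^2|\operatorname{tr}(G-\Pi(b))_{ll}|$. Taking traces of the blocks gives

$$g_1\le1/a+\tau,\qquad|g_2-a\,h(ab)|\le\tau.\tag{13}$$

If $b>4$, then $a\ge1$ and $b\le3+\tau$, so $\tau\ge1$. If $b<\delta/2$, then $b\le a\le1$, and (11) gives $h(ab)\ge1+\delta/2$. Since $g_2\le a$, this forces $\tau\ge\delta b/2$. In every case,

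$$\langle b\rangle^2\le16/\delta^2+2\langle b\rangle^3\tau/\delta.\tag{14}$$

*Step 2: passing between two scales.* Define

$$\Psi_q(\eta)=\max\Big\{\|\langle b\rangle^2\|_{L^q},\ \sup_{u,v}\|u^\top(G-\Pi_1)v\|_{L^q}\Big\}.$$

Put $c_1=32c_0$ and $L=c_1^6$. Suppose that $\max(\eta,\eta_0)\le\eta'\le\min(1,L\rho)$ and that, for some constant $\Psi$,

$$\Psi_{c_1p}(\eta')\le\Psi,\qquad\big\|\rho\|G\|\big\|_{L^{c_1p}}\le\Psi.\tag{15}$$

Primes denote quantities at $\eta'$. From $G-G'=(\eta'-\eta)G\operatorname{diag}(I,-I)G'$, we get

$$|Gv|\le(1+\eta'\|G\|)|G'v|,\qquad|w^\top Gv|\le|w^\top G'v|+\eta'|Gw||G'v|.$$

The quantity $b/\rho=1+M^{-1}\operatorname{tr}(XX^\top+\eta\rho I)^{-1}$ decreases in $\eta$, so $b\ge b'/(L+1)$. Also $b\le2+g_1$. Combine these bounds with (9) at $\eta'$ and with $|w^\top\Pi_1v|\le1$. They show that $\langle b\rangle$ and the variables (5) are bounded in $L^{16c_0p}$ by a constant depending only on $\Psi$. Hence Lemma 3 applies with exponent $4p$.

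The vector $\Pi(b)u$ in (12) is random. To handle it, integrate from $1$ to $b$:

$$|u^\top\Pi(b)\mathcal Dv|\le|(\Pi_1u)^\top\mathcal Dv|+\langle b\rangle^4\int_0^\infty\langle x\rangle^{-4}\big|(\partial_x\Pi(x)u)^\top\mathcal Dv\big|\,dx .$$

All test vectors on the right are deterministic, and $\int_0^\infty\langle x\rangle^{-2}dx<\infty$. By (10), Lemma 3 with $B=I$, and the Minkowski and Hölder inequalities,

$$\|u^\top(G-\Pi(b))v\|_{L^{2p}}+\|\tau\|_{L^{2p}}\le K_2p^3\psi.\tag{16}$$

By (10), $|u^\top(\Pi(b)-\Pi_1)v|\le\langle b\rangle^2$. Thus (14) and (16) yield

$$\Psi_p(\eta)\le16/\delta^2+K_3p^3\psi,\tag{17}$$

where $K_2,K_3$ depend only on $\Psi$ and $\delta$.

*Step 3: descent.* At $\eta=1$ we have $\|G\|\le1$ and $1\le b\le3$. The matrix $V=G^{-1}-\Pi_1^{-1}$ has norm at most $1+\|E\|$, and $G-\Pi_1=\Pi_1(VGV-V)\Pi_1$. By (F2), $\Psi_q(1)$ is bounded by an absolute constant for $q\le c_1M$.

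For $\eta\ge\eta_0$ we have $\rho\|G\|\le2$. At $\eta=0$,

$$G=\begin{bmatrix}\eta_0(XX^\top)^{-1}&(X^\dagger)^\top\\X^\dagger&-\eta_0^{-1}(I-X^\dagger X)\end{bmatrix},\tag{18}$$

so Lemma 2 bounds $\rho\|G\|$ in $L^q$ by an absolute constant for $q\le d/32$.

Fix $\Psi$ larger than these constants and than $16/\delta^2+1$. Then fix $c_2\in(0,1]$ with $K_3\sqrt{c_2}\le1$. We claim that

$$\Psi_p(\eta)\le\Psi\qquad\text{for }\eta_0\le\eta\le1,\quad2\le p\le(c_2M\eta)^{1/6}.$$

Take $\eta'=\min(1,L\eta)$. If $\eta'=1$, then (15) holds by the choice of $\Psi$. Otherwise $c_1p\le(c_2M\eta')^{1/6}$, so (15) follows from the claim at $\eta'$. In both cases (17) gives the claim at $\eta$. Induction on the number of multiplications by $L$ needed to reach $1$ proves the claim.

*Step 4: the scale $\eta=0$.* Take $\eta'=\eta_0$. For $p\le cd^{1/6}$ with $c$ small, Step 3 gives (15). Hence (6) and (16) hold with $\psi=d^{-1/2}$.

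Now $a=g_2=1$, so (13) gives $|h(b)-1|\le\tau$. Since $h$ decreases and $xh(x)$ is nondecreasing, $h(b)\ge\min(1,\nu/b)\ge\delta/\langle b\rangle$. By (11),

$$|b-\nu|\le\tau\langle b\rangle/\delta .$$

This bounds $b-\nu$. By (10), it also lets us replace $\Pi(b)$ by $\Pi(\nu)$ in (16), in the $L^p$ norm. ∎

### B. Proof of Theorem 1

Rescale the data and errors so that $\sigma^2M=1$. This leaves $\tilde{\mathcal K}$, $\mathcal K(\mu_*)$, $\alpha$ and $\beta$ unchanged. Take $X=\tilde\Phi$ if $N<T$, and $X=\tilde\Phi^\top$ otherwise. Then $\nu=\mu_*\ge\delta$, and (18) gives $b=\hat\mu$ at $\eta=0$.

Label the block of size $N$ by $\mathrm o$ and the block of size $T$ by $\mathrm t$. Put $\bar R=(\Phi^\top\Phi+\nu I)^{-1}$. In both cases,

$$G_{\mathrm{to}}=\tilde\Phi^\dagger,\qquad\Pi(\nu)_{\mathrm{to}}=\Phi^\top R_\nu.$$

The pair $(\Pi(\nu)_{\mathrm{oo}},\Pi(\nu)_{\mathrm{tt}})$ equals $(\nu R_\nu,-\bar R)$ if $N<T$, and $(-R_\nu,\nu\bar R)$ if $N>T$.

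Let $S$ be the $T\times T$ shift with entries $S_{t+1,t}=1$, and let $\mathbf f$ be the last coordinate vector of $\mathbb R^T$. Then

$$\tilde\Phi'=\Phi'+(\tilde\Phi-\Phi)S+e_T\mathbf f^\top.\tag{19}$$

Normalize $\alpha(u)=\beta(v)=1$. Then $|u|\le1$, and $v$ and $\Phi'^\top u$ are admissible when placed in their blocks. Write $\approx$ for equality up to an error of $L^p$ norm at most $Cp^3/\sqrt d$, for $2\le p\le cd^{1/6}$. We treat the three terms of (19) in turn.

First, Lemma 4 gives

$$u^\top\Phi'\tilde\Phi^\dagger v\approx u^\top\Phi'\Phi^\top R_\nu v .$$

Second, apply (6) with $w=u$ and with $B$ equal to $S$ on the block $\mathrm{tt}$ and zero elsewhere:

$$u^\top(\tilde\Phi-\Phi)S\tilde\Phi^\dagger v\approx-\frac{\operatorname{tr}(SG_{\mathrm{tt}})}M\,u^\top G_{\mathrm{oo}}v\approx\frac{\nu\operatorname{tr}(S\bar R)}M\,u^\top R_\nu v .$$

The last step applies Lemma 4 in $L^{2p}$ to both factors. The trace is a sum of fewer than $M$ entries, and both deterministic factors are at most $1/\delta$ in absolute value by (10). Since $\nu\bar R=I-\Phi^\top R_\nu\Phi$, $\operatorname{tr}S=0$ and $\Phi S\Phi^\top=\Gamma$, the right side equals $-\sigma^2\theta(\nu)\,u^\top R_\nu v$.

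Third, $\|u^\top e_T\|_{L^{2p}}\le C\sqrt{p/M}$, and $\mathbf f^\top\tilde\Phi^\dagger v$ is bounded in $L^{2p}$ by Lemma 4 and (10). So the last term is $\approx0$.

Adding the three terms gives $u^\top\tilde{\mathcal K}v\approx u^\top\mathcal K(\mu_*)v$. Lemma 4 also gives $\hat\mu/\mu_*\approx1$. Apply Markov's inequality with $p=c\lambda^{1/3}$, where $c$ is small enough that $Cp^3\le\lambda/3$. This exponent is allowed because $\lambda\le\sqrt d$. If $p<2$, the stated bounds hold after increasing $C$. ∎

### C. Proof of Proposition 1

Take $\sigma=1$. Let $u$ be the first coordinate vector, $v=N^{-1/2}(1,\dots,1)^\top$ and $y=\tilde\Phi^\dagger v$. For independent random signs $\varsigma_i$ and fixed vectors $a_i$, the Paley–Zygmund inequality gives

$$\mathbb P\Big(\big|\textstyle\sum\varsigma_ia_i\big|^2\ge\frac12\sum|a_i|^2\Big)\ge\frac1{12}.\tag{20}$$

Consider the $n$ rows of $\tilde\Phi$ if $N\le T$, and its $n$ columns otherwise. Let $D_i$ be the distance from the $i$-th to the span of the others. Then $\mathbb ED_i^2=d+1$ and

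$$\|\tilde\Phi^\dagger\|_F^2=\sum D_i^{-2}\ge n^2\Big/\sum D_i^2.$$

Thus $\|\tilde\Phi^\dagger\|_F^2\ge N/(4(d+1))$ with probability at least $1/2$. The law of $\tilde\Phi$ is invariant under sign changes of its rows. By (20), $|y|^2\ge1/(8(d+1))$ with probability at least $1/24$.

The columns of $\tilde\Phi$ are exchangeable. For $t\le T-2$, we may therefore replace $t+1$ by a uniformly chosen index in $\{0,\dots,T-1\}\setminus\{t\}$ in the expectation below. Since $e_T$ is independent of $y$, this gives

$$\mathbb E\sum_{t=0}^{T-1}\frac{y_t^2}{|y|^2}\mathbf 1\{|e^1_{t+1}|\le x\}\le3x .$$

Take $x=1/288$. By Markov's inequality, $\sum_t(e^1_{t+1}y_t)^2\ge x^2/(16(d+1))$ with probability at least $1/48$.

Finally, $u^\top\tilde{\mathcal K}v=\sum_te^1_{t+1}y_t$. Multiplying each $e_t$ by a random sign $\varsigma_t$ preserves the law and multiplies these summands by the independent signs $\varsigma_t\varsigma_{t+1}$. By (20), the sum exceeds $c/\sqrt{d+1}$ in absolute value with probability at least $1/576$. Its law is symmetric, so its distance from any fixed number is that large with at least half this probability. ∎

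### D. Proof of Theorem 2

Take $\sigma=1$, write $E=\tilde\Phi-\Phi$, and let $\mathcal P(\Phi)=\mathbb EW$. By the Cauchy–Binet formula, $W$ is the sum of the squared $n\times n$ minors of $\Phi+E$. Expand each into products of a minor of $\Phi$ and the complementary minor of $E$. Distinct minors of $E$ are orthogonal in $L^2$, and one of order $k$ has second moment $k!$.

Let $m_j$ be the sum of the squared $j\times j$ minors of $\Phi$, and let $\mathcal F_\mu=\det(I+\Phi\Phi^\top/\mu)=\sum_jm_j\mu^{-j}$. Then

$$\mathcal P(\Phi)=\sum_{j=0}^nm_j\binom{M-j}{n-j}(n-j)!=\frac1{d!}\int_0^\infty\mu^M\mathcal F_\mu\,e^{-\mu}\,d\mu.\tag{21}$$

Expected determinants of this type are familiar from rectangular finite free convolution [15].

Let $\partial_{jt}$ differentiate in $\Phi_{jt}$. Almost surely, $\partial_{jt}W=2W\tilde\Phi^\dagger_{tj}$. The polynomial $W$ has degree at most two in each entry, so Lemma 1 applies to $\partial_{jt}W$ with no remainder. The term containing $e_T$ in (19) has mean zero. Hence

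$$\mathbb E[W\tilde{\mathcal K}_{ij}]=\frac12\sum_{t=0}^{T-1}\Phi'_{it}\,\partial_{jt}\mathcal P+\frac12\sum_{t=0}^{T-2}\partial_{i,t+1}\partial_{jt}\mathcal P.\tag{22}$$

The integrand in (21) is a polynomial in $(\Phi,\mu)$ times $e^{-\mu}$, so we may differentiate under the integral. With $Y=R_\mu\Phi$ and $s\ne t$,

$$\tfrac12\partial_{jt}\mathcal F_\mu=\mathcal F_\mu Y_{jt},\qquad\tfrac12\partial_{is}\partial_{jt}\mathcal F_\mu=\mathcal F_\mu\big(2Y_{is}Y_{jt}-Y_{it}Y_{js}-(R_\mu)_{ij}(\Phi^\top R_\mu\Phi)_{st}\big).$$

The first sum in (22) therefore multiplies the integrand by $(\Phi'\Phi^\top R_\mu)_{ij}$. The second multiplies it by the $(i,j)$ entry of $R_\mu(2\Gamma-\Gamma^\top)R_\mu-\theta(\mu)R_\mu$. Dividing by (21) proves the theorem. ∎
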